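\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\te}{\widetilde{\mathbf{e}}}
\newcommand{\tA}{\widetilde{A}}

\begin{document}
\title{Distance Distributions in Low-Order Ordered Statistics Decoding: A Universal Law for Codes with Binomial-Like Weight Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
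\maketitle

\begin{abstract}
This paper studies the minimum Hamming distance and the minimum weighted Hamming distance recorded by ordered statistics decoding (OSD). Yue, Shirvanimoghaddam, Vucetic and Li derived their distributions by assuming that the distances of different codeword estimates are independent or jointly normal. We remove these assumptions for every binary linear code whose primal and dual weight spectra exceed the binomial spectrum by at most a polynomial factor. For length $n$, fixed rate and order $i\ge1$, an explicit mixture formula gives both distribution functions with error $O((i^3\ln^6 n/n)^{1/8})$, uniformly in the signal-to-noise ratio (SNR) of the Gaussian channel. The proof accounts for the dependent columns met in Gaussian elimination, gives the joint law across orders of the smallest distances of wrong estimates, and extends to a range of high-rate extended BCH codes. At fixed rate, order and SNR we obtain explicit limit laws. In that regime, the earlier formula for the weighted distance, evaluated with fair independent parity bits, has Kolmogorov error tending to one.
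\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecoders} that need only a generator matrix allow a code to be chosen for its distance properties alone, which makes them attractive for low-latency communications. Ordered statistics decoding (OSD), due to Fossorier and Lin \cite{FL}, is a standard decoder of this kind. It sorts the received symbols by reliability and selects the first $k$ linearly independent positions, the most reliable basis (MRB). The $i$-reprocessing adds each test error pattern (TEP) of weight $i$ to the hard decisions on the MRB and re-encodes. The smallest distance recorded so far determines the output, and it is also the main evidence on which the decoder can stop early.

Yue, Shirvanimoghaddam, Vucetic and Li \cite{YSVL} described this distance by a mixture of two components, according to whether the transmitted codeword is in the list. Their formula for the Hamming distance \cite[Theorem~2]{YSVL} assumes that different estimates have independent weights. Their formula for the weighted Hamming distance (WHD) \cite[Theorem~4]{YSVL} models the wrong estimates by exchangeable normal variables. Given the reliabilities, they also use independent normal variables as an approximation \cite[Section~VII-B]{YSVL}. Throughout, the first $k$ sorted columns are taken to be independent. These formulas are supported by simulations of short codes, but they come without error bounds.

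Later work has treated related quantities. The number of TEPs needed to reach the transmitted codeword was studied in \cite{guess}, and approximate posterior probabilities of codeword estimates were developed in \cite{SOGCD,FDM}. For uniformly random linear codes, Hao, Huang, Livshyts and Tikhomirov \cite{HHLT} proved that the minimum distance is distributed almost as a minimum of independent binomial variables. For noise-guessing decoders, Wan and Zhang \cite{WZ} obtained exact error formulas; their formula for a fixed code involves the joint weights of tuples of codewords. To our knowledge, the independence assumption of \cite{YSVL} has not been justified for a fixed code. The difficulty is that all estimates are linear combinations of the same $k$ rows, whereas the weight spectrum counts codewords one at a time.

In this paper, we show that upper bounds on the primal and dual weight spectra suffice at low orders. The contributions are as follows.
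\begin{itemize}
\item We prove that the smallest distances of the wrong estimates, jointly over the orders $1,\dots,m$, are distributed approximately as if the estimates had independent normal distances given the reliabilities (Theorem~\ref{th:main}). This holds for every code whose two spectra are at most $K$ times binomial, under mild conditions on the reliabilities and the errors. With $\nu=\min(k,n-k)$, the error is
\begin{equation}\label{eq:intro}
O\Big(\big((m\ln n+\ln K)^3\ln^3 n/\nu\big)^{1/8}\Big).
\end{equation}
There is no averaging over codes, and the MRB is the one actually produced by Gaussian elimination.
\item We deduce mixture formulas for the Hamming distance and the WHD on the Gaussian channel, with the same error at every signal-to-noise ratio (SNR), when the rate is bounded away from zero (Theorem~\ref{th:mix}). At fixed rate, the error vanishes for almost all codes and all orders $m=o(n^{1/3}/\ln^2n)$. It also vanishes for extended BCH (eBCH) codes correcting $T\le n^{1/4}$ errors, provided that $m^3\ln^5n=o(T)$.
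\item At fixed rate, order and SNR, and for $\ln K\le n^{1/4}$, we obtain a Gumbel limit for the Hamming distance and a normal limit for the WHD (Corollary~\ref{co:limit}). In this regime the formula of \cite[Theorem~4]{YSVL}, evaluated with fair independent parity bits, underestimates the WHD by an amount of order $\sqrt{n\ln n}$ (Proposition~\ref{pr:cmp}).
\end{itemize}
We do not compute the constant in \eqref{eq:intro}, and the bound gives no numerical guarantee at the short lengths simulated in \cite{YSVL}.

The proof splits Gaussian elimination into two stages. After the first $k-\ell$ positions, each TEP leaves a coset of $2^\ell$ possible codewords, whose distances are controlled by the dual spectrum. The last $\ell$ pivots select one word from each coset, and the primal spectrum shows that these selections behave almost independently. The mixture structure and the conditional normal model come from \cite{YSVL}. Comparing a randomly permuted code with a random code through its spectrum is an idea of Shulman and Feder \cite{SF}. Normal approximation from a large dual distance goes back to Sidel'nikov \cite{Sid}; see \cite{DGJSV} for weighted sums. The second stage is a replacement argument in the manner of Lindeberg.

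Section~\ref{sec:pre} describes the decoder and the codes, and Section~\ref{sec:os} treats the ordered channel outputs. Section~\ref{sec:wrong} derives the law of the wrong estimates. Section~\ref{sec:dist} gives the distance distributions and compares them with \cite{YSVL}. Section~\ref{sec:con} contains concluding remarks.

\emph{Notation}: Binary vectors are added over $\F_2$, and $w(\cdot)$ is the Hamming weight. We write $\bu\ni j$ if $u_j=1$. The standard normal tail $Q$ satisfies
\begin{equation}\label{eq:haz}
0\le-(\ln Q)'(z)\le1+\max(z,0),
\end{equation}
and $Q(z)\le e^{-z^2/2}$ for $z\ge0$. Constants in $O(\cdot)$ are absolute unless stated otherwise. The symbols $O_P$ and $o_P$ denote orders in probability. The Kolmogorov distance is the uniform distance between distribution functions.

\section{Preliminaries}\label{sec:pre}

\subsection{The Decoder and Its Distances}
Let $\cC$ be a binary linear $(n,k)$ code with $0<k<n$, and put $r=n-k$ and $\nu=\min(k,r)$. A codeword is sent with symbols $\pm1$ over an additive white Gaussian noise (AWGN) channel of variance $N_0/2$. The reliability $A_\gamma$ of coordinate $\gamma$ is the magnitude of its received symbol. Sorting gives a bijection $\pi$ from \emph{positions} to \emph{coordinates} such that $\tA_j=A_{\pi(j)}$ decreases with $j$. Let $\te$ be the vector of hard-decision errors in sorted order, and let $E_1^j$ be the weight of its first $j$ entries. The pairs formed by a reliability and its error indicator are i.i.d.\ over the coordinates. Hence $\pi$ is uniform and independent of $(\tA_1,\dots,\tA_n,\te)$.

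Position $j$ is a \emph{pivot} if column $\pi(j)$ of the generator matrix is not in the span of columns $\pi(1),\dots,\pi(j-1)$. The MRB $\cB$ is the set of the $k$ pivots. The second permutation of OSD merely moves $\cB$ to the front, so we leave the positions in place.

Write each codeword estimate as the transmitted word plus some $\bc\in\cC$. It is \emph{wrong} if $\bc\ne\bz$. With $c^\pi_j=c_{\pi(j)}$, its \emph{difference pattern} from the hard decisions is $\bc^\pi+\te$, and its TEP is the restriction $(\bc^\pi+\te)_{\cB}\in\F_2^k$. For weights $a_1,\dots,a_n\ge0$, put $a(\bv)=\sum_{j:v_j=1}a_j$, padding shorter vectors with zeros. The distance of the estimate is $d^\pi(\bc)=a(\bc^\pi+\te)$. The choice $a_j=1$ gives the Hamming distance, and $a_j=\tA_j$ gives the WHD.

For $1\le i\le k$, let $D_i$ be the minimum distance over all estimates with TEP weight at most $i$, and let $W_i$ be the minimum over the wrong ones. Then
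\begin{equation}\label{eq:DW}
D_i=\begin{cases}\min\{W_i,a(\te)\},& w(\te_{\cB})\le i,\\ W_i,&\text{otherwise.}\end{cases}
\end{equation}
We also define
\begin{equation}
\mu=\frac12\sum_{j>k}a_j,\qquad \sigma^2=\frac14\sum_{j>k}a_j^2 .
\end{equation}
The weights and errors are called \emph{$\kappa$-admissible} if
\begin{equation}\label{eq:adm}
\sigma>0,\qquad E_1^k\le 2k/3,\qquad a_j\le a_*\triangleq 2\kappa\sigma/\sqrt r\quad\text{for all } j>k-\nu/2 .
\end{equation}
This forces $\kappa\ge1$. The Hamming weights satisfy the last condition with $\kappa=1$.

\subsection{Binomial-Like Weight Spectra}
Let $M_w$ and $M_w^\perp$ count the words of weight $w$ in $\cC$ and $\cC^\perp$. For $K\ge1$, we call $\cC$ \emph{$K$-binomial} if
\[
M_w\le K2^{-r}\binom nw\quad\text{and}\quad M_w^\perp\le K2^{-k}\binom nw\qquad(1\le w\le n-1).
\]
Our proofs need less. We call $\cC$ \emph{$K$-regular} if
\begin{align}
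M_w\Big/\binom nw&\le K\big(2^{-r}+2^{-r/5-4w}\big)&&(1\le w\le n-k/8),\label{eq:R1}\\
\sum_{w\ge1}M_w^\perp\binom{k-j}{w}\Big/\binom nw&\le K(2/3)^j&&(0\le j\le k).\label{eq:R2}
\end{align}
The left side of \eqref{eq:R1} is the probability that a given vector of weight $w$ lies in the randomly permuted code. The left side of \eqref{eq:R2} is the expected number of nonzero dual words supported in a random set of $k-j$ coordinates.

\begin{proposition}\label{pr:ex}
Every $K$-binomial code is $K$-regular. All but a fraction $2n/K$ of the $(n,k)$ codes are $K$-binomial. For all sufficiently large $n=2^b$ and $1\le T\le n^{1/4}$, the extension of the primitive narrow-sense BCH code of designed distance $2T+1$ is $n^3$-regular.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ex}.
\end{IEEEproof}

\section{Ordered Statistics of the Channel Output}\label{sec:os}
We need two properties of the sorted sequence, both uniform in the SNR. The first is admissibility.

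\begin{lemma}\label{le:adm}
For each $R_0>0$ there is a constant $\kappa_0$ such that, if $k\ge R_0n$, the weights $a_j=\tA_j$ and the errors $\te$ are $\kappa_0$-admissible with probability $1-O(1/\nu)$. For $a_j=1$, this holds at every rate with $\kappa_0=1$.
\end{lemma}
\begin{IEEEproof}
Given the reliabilities, the errors are independent with probabilities at most $1/2$. Hoeffding's inequality gives $\Pr(E_1^k>2k/3)\le e^{-k/18}$, which settles the Hamming case.

Let $F_A$ and $f_A$ be the distribution function and density of a reliability, and let $\phi$ be the noise density. For $y\ge0$ we have $\phi(y-1)\le f_A(y)\le2\phi(y-1)$. Choose $x$ with $nF_A(x)=r+3\nu/4$. Then $1-F_A(x)\ge R_0/4$, so $x\le1+c\sqrt{N_0/2}$ with $c=c(R_0)>0$. It follows that $f_A(y)\le C_1f_A(y')$ for $0\le y\le y'\le x$, where $C_1=2e^{c^2/2}$. With $\theta=1/(8C_1)$, we obtain
\[
nF_A(\theta x)=n\theta\int_0^xf_A(\theta y)\,dy\le C_1\theta\,nF_A(x)\le r/4 .
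\]
The numbers of reliabilities below $x$ and below $\theta x$ have variances at most $2\nu$ and $r/4$. By Chebyshev's inequality, except with probability $36/\nu$, the first number is at least $r+\nu/2$ and the second is at most $r/2$. In that case $\tA_j\le x$ for $j>k-\nu/2$, and $4\sigma^2/r\ge\theta^2x^2/2$. We may thus take $\kappa_0=\sqrt2/\theta$.
\end{IEEEproof}

The second property will let us replace $w(\te_\cB)$ by $E_1^k$ in \eqref{eq:DW}.

\begin{lemma}\label{le:pos}
If $i+1\le\nu/4$ and $|j-k|\le\nu/4$, the $(i+1)$-th error of $\te$ is at position $j$ with probability $O(\nu^{-1/2})$.
\end{lemma}
\begin{IEEEproof}
Suppose that there are at least $i+1$ errors. Condition on the coordinates and reliabilities of the $i+1$ most reliable ones, and let $y$ be the least of these reliabilities. The other $n'=n-i-1$ symbols are i.i.d., each conditioned not to be an error of reliability above $y$. The number of them with reliability above $y$ is binomial, and it must equal $j'=j-i-1$. By Stirling's formula, this has probability $O(\sqrt{n'/(j'(n'-j'))})$ for every value of the binomial parameter. Both $j'$ and $n'-j'$ are at least $\nu/2$.
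\end{IEEEproof}

\section{The Distances of Wrong Estimates in OSD}\label{sec:wrong}
In this section $\cC$ is $K$-regular, the weights and errors are fixed and $\kappa$-admissible, and $\pi$ is uniform. Fix an order $1\le m\le k$ and thresholds $x_0=x_1\ge x_2\ge\dots\ge x_m$. The letter $\bu$ ranges over the vectors in $\F_2^k$ of weight at most $m$, of which there are at most $n^m$. Define
\begin{equation}\label{eq:lam}
z_\bu=\frac{\mu+a(\bu)-x_{w(\bu)}}{\sigma},\qquad p_\bu=Q(z_\bu),\qquad\lambda=\sum_\bu p_\bu,
\end{equation}
and
\begin{equation}\label{eq:eta}
Z=m\ln n+\ln K,\qquad\eta=\left(\frac{\kappa^2Z^3\ln^3n}{\nu}\right)^{1/8}.
\end{equation}
We will show that, with probability $e^{-\lambda}+O(\eta)$, every wrong estimate exceeds the threshold for its TEP weight. The argument starts with Lemma~\ref{le:spread} and ends with Theorem~\ref{th:main}.

Until that theorem, assume that $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$, so that $\nu$ is large, and that $\lambda\le\ln(1/\eta)$. Let $t$ be the least even integer with $t\ge Z/\eta^2$, and put
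\[
\ell=\lceil5t\ln n\rceil,\qquad\Lambda=1+\lambda,\qquad\omega=e^{-4Z},\qquad\Delta=6\ell a_* .
\]
These choices give
\begin{equation}\label{eq:par}
\kappa^2\ell^3=O(\eta^2\nu),\qquad \eta^{-2}\le\ell\le\nu^{1/3},\qquad Z\Lambda\le t\le\ell,\qquad n^m\omega\le n^{-3}.
\end{equation}

\subsection{Contribution of a Single Position}
We first show that no position carries a large share of $\lambda$.

\begin{lemma}\label{le:spread}
For every $j\le k$, we have $\sum_{\bu\ni j}p_\bu\le6m\Lambda/\nu$. Moreover, $p_\bu=O(m\Lambda/\nu)$ and $z_\bu\ge1$ for every $\bu$.
\end{lemma}
\begin{IEEEproof}
If $z_{\bu'}\le z_\bu+a_*/\sigma$, then
\begin{equation}\label{eq:swap}
p_\bu\le2p_{\bu'}+\omega .
\end{equation}
Indeed, $p_\bu\le\omega$ when $z_\bu>4\sqrt Z$. Otherwise \eqref{eq:haz} applies, since $a_*/\sigma=O(\eta\ell^{-3/2})$.

For each $\bu\ni j$, at least $\nu/2-m\ge\nu/3$ positions $j'\in(k-\nu/2,k]$ lie outside its support. Moving the one at $j$ to $j'$ gives a vector $\bu'$ of the same weight that satisfies \eqref{eq:swap}. For fixed $j$, each $\bu'$ arises at most $m$ times. Therefore
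\[
\frac\nu3\sum_{\bu\ni j}p_\bu\le m(2\lambda+n^m\omega)\le2m\Lambda .
\]
This also bounds $p_\bu$ for $\bu\ne\bz$. Since $x_0=x_1$, we may bound $p_\bz$ by \eqref{eq:swap}, with $\bu'$ the unit vector at position $k$. Finally, $m\Lambda/\nu\le\ell/\nu$ is small, so $z_\bu\ge1$.
\end{IEEEproof}

\subsection{The First $k-\ell$ Positions}
Put $h=k-\ell$ and $\cI=\{1,\dots,h\}$. Let $\cJ$ be the set of the $N=r+\ell$ coordinates outside $\pi(\cI)$. The \emph{head} of a codeword is $\bc_\cI=(c_{\pi(1)},\dots,c_{\pi(h)})$. With $\chi_\bc(\gamma)=(-1)^{c_\gamma}$, define
\[
\beta(\bc)=\frac1N\sum_{\gamma\in\cJ}\chi_\bc(\gamma),\qquad
\delta(\bc)=\min\{w(\bc_\cI),w(\bc_\cI+\te_\cI)\},\qquad
\varepsilon(d)=10\sqrt{\frac{\ell+d\ln n}{\nu}} .
\]
By \eqref{eq:par},
\begin{equation}\label{eq:eps}
\varepsilon(d)=O(\eta/\ell)\qquad\text{whenever } d=O(m\Lambda).
\end{equation}

\begin{lemma}\label{le:good}
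With probability $1-O(1/n)$, the restriction of $\pi$ to $\cI$ has the following properties.
\begin{enumerate}
\item[(G1)] Every nonzero dual word has more than $t$ ones in $\cJ$.
\item[(G2)] Every nonzero codeword satisfies $|\beta(\bc)|\le\varepsilon(\delta(\bc))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If (G1) fails, a nonzero dual word is supported in the image of $\cI$ and $t$ further positions. For each choice of these positions, the image is a uniform set of size $k-(\ell-t)$. By \eqref{eq:R2}, the failure probability is at most $n^tK(2/3)^{\ell-t}\le e^{-t\ln n+1.4t}\le1/n$.

For (G2), fix a head for which $\delta=d$. We may assume that $\varepsilon(d)<1$, so $d\le\nu/100$. By \eqref{eq:adm}, every vector with this head has weight at most $2k/3+d+r+\ell\le n-k/8$. Sum \eqref{eq:R1} over the nonzero vectors with this head that violate the bound in (G2). Hoeffding's inequality for the first term and the binomial theorem for the second bound the sum by
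\[
K\left(2^{\ell+1}e^{-N\varepsilon(d)^2/2}+2^{-r/5}(17/16)^N\right)
\le3K2^\ell e^{-\nu\varepsilon(d)^2/15}\le3e^{-4\ell}n^{-6d}.
\]
Here we used $N\le1.01r$ and $K\le e^\ell$. At most $2n^d$ heads have $\delta=d$, and summation over $d$ completes the proof.
\end{IEEEproof}

From now on, fix a restriction of $\pi$ to $\cI$ that satisfies (G1) and (G2). By (G1), the projection of $\cC$ onto $\pi(\cI)$ and any $t$ further coordinates is surjective. Thus all positions in $\cI$ are pivots, and each head belongs to exactly $2^\ell$ codewords. A uniform codeword with a given head has $t$-wise independent uniform bits on $\cJ$. Its distance can be estimated by the following version of Cram\'er's tilting argument.

\begin{lemma}\label{le:tail}
Let $t$ be a sufficiently large even integer, and let the $\xi_j$ be $t$-wise independent uniform signs. If $\sum_jb_j^2=1$ and $\max_jb_j^2\le t^{-3}$, then for $0\le z\le\sqrt t/12$,
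\[
\Pr\Big(\sum_jb_j\xi_j\ge z\Big)=Q(z)\left(1+O\Big(\frac{1+z}{\sqrt t}\Big)\right).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\begin{lemma}\label{le:coset}
Let $\pi^\circ$ be any bijection that agrees with $\pi$ on $\cI$, and write $d^\circ=d^{\pi^\circ}$. If $|y-x_{w(\bu)}|\le\Delta$, then among the codewords with head $\bu_\cI+\te_\cI$, the fraction with $d^\circ(\bc)\le y$ is $(1+O(\eta))p_\bu+O(\omega)$.
\end{lemma}
\begin{IEEEproof}
Put $\mu'=\frac12\sum_{j>h}a_j$ and $\sigma'^2=\frac14\sum_{j>h}a_j^2$. For a uniform codeword with the given head,
\[
d^\circ(\bc)=a(\bu_\cI)+\mu'-\sigma'X,\qquad X=\sum_{j>h}\frac{a_j}{2\sigma'}\,\xi_j,
\]
where the $\xi_j$ are $t$-wise independent uniform signs. The squared coefficients are at most $\kappa^2/r\le t^{-3}$. The fraction in question is $\Pr(X\ge z')$ with $z'=(\mu'+a(\bu_\cI)-y)/\sigma'$.

We have $\sigma'z'=\sigma z_\bu+O(\ell a_*)$ and $1\le\sigma'^2/\sigma^2\le1+\kappa^2\ell/r$. Hence, by \eqref{eq:par},
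\[
z'=(1+O(\eta/\ell))z_\bu+O(\eta/\sqrt\ell).
\]
If $1\le z_\bu\le4\sqrt Z$, then \eqref{eq:haz} gives $Q(z')=(1+O(\eta))p_\bu$, and Lemma~\ref{le:tail} applies with relative error $O(\sqrt{Z/t})=O(\eta)$. If $z_\bu>4\sqrt Z$, then $z'\ge3\sqrt Z$. Lemma~\ref{le:tail} at $3\sqrt Z$ shows that the fraction is $O(\omega)$, as is $p_\bu$. By Lemma~\ref{le:spread}, there is no other case.
\end{IEEEproof}

\subsection{The Last $\ell$ Pivots}
The rest of $\pi$ determines both the distances and the remaining pivots. We separate these two roles by a coupling. First choose a uniform extension $\pi^\circ$ of the fixed restriction. Independently, draw coordinates $\gamma_1,\gamma_2,\dots$ from $\cJ$ uniformly without replacement, assign them to positions $h+1,h+2,\dots$, and stop at the draw $\tau$ that gives the last pivot. Obtain $\pi$ from $\pi^\circ$ by swapping $\gamma_1,\dots,\gamma_\tau$ successively into their assigned positions.

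Given the draws, this construction commutes with every relabeling of the undrawn coordinates. Their order is therefore uniform, and $\pi$ has the required law. The two bijections differ in at most $2\tau$ positions, all beyond $h$, so
\begin{equation}\label{eq:couple}
|d^\pi(\bc)-d^\circ(\bc)|\le2\tau a_*\qquad(\bc\in\cC).
\end{equation}
We condition on $\pi^\circ$, and call the $\ell$ pivots outside $\cI$ the \emph{late pivots}.

Let $\cC_s$ be the subcode that vanishes on $\pi(\cI)$ and on the coordinates of the first $s$ late pivots. It has dimension $\ell-s$. Its support $\cJ_s\subseteq\cJ$ contains no coordinate drawn up to that pivot, and the next pivot is the first draw in $\cJ_s$. Given the first $s$ late pivots and the position of the next one, the coordinate $\gamma$ of the next one is thus uniform on $\cJ_s$. Let $\E_s$ denote this conditional expectation.

\begin{lemma}\label{le:piv}
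We have $\Pr(\tau>3\ell)=O(\eta)$. For $0\le s<\ell$ and $\bc\ne\bz$,
\begin{equation}\label{eq:bias}
|\E_s\chi_\bc(\gamma)|\le5\varepsilon(\delta(\bc))+3\cdot2^{s-\ell}\,\mathbf 1\{\bc_\cI=\bz\}.
\end{equation}
If $\bc\ne\bz$, $\delta(\bc)\le m$ and $s\le\ell$, the difference pattern of $\bc$ takes any prescribed value on the first $s$ late pivots with probability $O(2^{-s})$. For two distinct such codewords, both patterns vanish there with probability $O(4^{-s})$.
\end{lemma}
\begin{IEEEproof}
Applying (G2) to a nonzero word of $\cC_s$ gives $|\cJ_s|\ge0.4N$. Each draw is therefore a pivot with conditional probability at least $0.4$ until the last pivot is found. Comparison with a binomial variable gives $\Pr(\tau>3\ell)\le e^{-2\ell/75}=O(\eta)$.

The indicator of $\cJ_s$ on $\cJ$ equals $1-2^{s-\ell}\sum_{\bv\in\cC_s}\chi_\bv$. Consequently,
\[
\E_s\chi_\bc(\gamma)=\frac N{|\cJ_s|}\Big(\beta(\bc)-2^{s-\ell}\sum_{\bv\in\cC_s}\beta(\bc+\bv)\Big).
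\]
All the words $\bc+\bv$ have the same head. At most one is zero, and this can occur only if $\bc_\cI=\bz$. Now (G2) gives \eqref{eq:bias}.

Once the position of a pivot is given, the indicator of a prescribed difference bit is $(1\pm\chi_\bc(\gamma))/2$. For two words it is $(1\pm\chi_\bc\pm\chi_{\bc'}\pm\chi_{\bc+\bc'})(\gamma)/4$, and $\delta(\bc+\bc')\le2m$. Multiplying conditional probabilities bounds the two probabilities by $2^{-s}$ and $4^{-s}$ times
\[
\prod_{s'<\ell}\big(1+15\varepsilon(2m)+9\cdot2^{s'-\ell}\big),
\]
which is $O(1)$ by \eqref{eq:eps}.
\end{IEEEproof}

We next set aside a few TEPs. Let $\cU$ consist of the nonzero $\bu$ that vanish on $h+1,\dots,k$ and, if $\te_\cI\ne\bz$, also at the first error position $j_0$. Lemma~\ref{le:spread} gives
\begin{equation}\label{eq:exc}
\sum_{\bu\notin\cU}p_\bu=O(\ell m\Lambda/\nu)=O(\eta).
\end{equation}
For either sign, define
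\[
\cS^\pm=\bigcup_{\bu\in\cU}\big\{\bc\in\cC:\ \bc_\cI=\bu_\cI+\te_\cI,\ \ d^\circ(\bc)\le x_{w(\bu)}\pm\Delta\big\},
\]
and call $\bu$ the \emph{label} of the corresponding words. These sets do not depend on the draws, and all their words have nonzero heads. A word \emph{survives} a late pivot if its difference pattern vanishes there. The next lemma takes the place of the independence assumption.

\begin{lemma}\label{le:surv}
For $\cS=\cS^+$ or $\cS=\cS^-$, the probability that no word of $\cS$ survives all late pivots is $e^{-\lambda}+O(\eta)$.
\end{lemma}
\begin{IEEEproof}
Let $2^\ell q_\bu$ be the number of words of $\cS$ with label $\bu$, and put $\lambda'=\sum_{\bu\in\cU}q_\bu$. Lemmas~\ref{le:spread} and~\ref{le:coset}, together with \eqref{eq:exc}, give
\begin{equation}\label{eq:q}
\lambda'=\lambda+O(\eta\Lambda),\qquad\max_j\sum_{\bu\ni j}q_\bu=O(m\Lambda/\nu).
\end{equation}
Let $\cS_s$ be the set of words that survive the first $s$ late pivots, and define
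\[
\Psi_s=(1-2^{s-\ell})^{|\cS_s|},\qquad 0^0=1 .
\]
This would be the probability of no final survivor if all later bits were fair and independent. In particular, $\Psi_\ell$ is the indicator of the event in the lemma. Since $\Lambda e^{-\lambda}\le1$,
\[
\Psi_0=e^{-\lambda'}+O(2^{-\ell})=e^{-\lambda}+O(\eta).
\]
It remains to prove that $|\E\Psi_{s+1}-\E\Psi_s|=O(\eta/\ell)$ for $s<\ell$.

Put $\theta=2^{s-\ell}$, and let the next pivot have position $j$ and coordinate $\gamma$. Let $\cA$ be an auxiliary random subset of $\cS_s$ that contains each word independently with probability $\theta$, and let $\bc(\cA)$ be the sum of its words. Then
\begin{equation}\label{eq:expand}
\Psi_{s+1}=\prod_{\bc\in\cS_s}\big(1-\theta-\theta(-1)^{\widetilde e_j}\chi_\bc(\gamma)\big)
=\E_\cA\Big[(-1)^{(1+\widetilde e_j)|\cA|}\chi_{\bc(\cA)}(\gamma)\Big].
\end{equation}
The empty set contributes exactly $\Psi_s$.

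Suppose that $\cA$ is nonempty and that the labels of its words have pairwise disjoint supports. The head of $\bc(\cA)$ is the sum of the labels plus $|\cA|\te_\cI$. If $|\cA|$ is even or $\te_\cI=\bz$, this is a sum of nonzero vectors with disjoint supports. Otherwise it has a one at $j_0$. In both cases the head is nonzero and $\delta(\bc(\cA))\le m|\cA|$. Let $\mathcal O$ be the event that two words of $\cA$ have labels with intersecting supports. Applying \eqref{eq:bias} in \eqref{eq:expand}, and then using the concavity of $\varepsilon$, we obtain
\begin{equation}\label{eq:step}
|\E\Psi_{s+1}-\E\Psi_s|\le\Pr(\mathcal O)+5\varepsilon(m\E|\cA|),
\end{equation}
where the probability and the expectation on the right are over both the draws and $\cA$.

By Lemma~\ref{le:piv}, a given word of $\cS$ lies in $\cA$ with probability $O(2^{-\ell})$, and a given pair does so with probability $O(4^{-\ell})$. Hence $\E|\cA|=O(\Lambda)$, and the last term of \eqref{eq:step} is $O(\eta/\ell)$ by \eqref{eq:eps}. Since $\sum_j\sum_{\bu\ni j}q_\bu\le m\lambda'$, we also get from \eqref{eq:q} and \eqref{eq:par} that
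\[
\Pr(\mathcal O)=O\Big(\sum_{j\le h}\Big(\sum_{\bu\ni j}q_\bu\Big)^2\Big)=O(m^2\Lambda^2/\nu)=O(\ell^2/\nu)=O(\eta/\ell).
\]
Summing \eqref{eq:step} over $s$ proves the lemma.
\end{IEEEproof}

\subsection{The Joint Distribution over All Reprocessings}
We now combine the two stages and remove the restrictions on $\eta$ and $\lambda$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\cC$ be a $K$-regular $(n,k)$ code, let the weights and errors be fixed and $\kappa$-admissible, and let $\pi$ be uniform. For all $1\le m\le k$ and $x_0=x_1\ge\dots\ge x_m$,
\begin{equation}\label{eq:main}
\left|\Pr(W_1>x_1,\dots,W_m>x_m)-\exp\Bigg(-\sum_{\substack{\bu\in\F_2^k\\ w(\bu)\le m}}Q\Big(\frac{\mu+a(\bu)-x_{w(\bu)}}{\sigma}\Big)\Bigg)\right|\le C\eta,
\end{equation}
where $\eta=\big(\kappa^2(m\ln n+\ln K)^3\ln^3n/\nu\big)^{1/8}$.
\end{theorem}
\begin{IEEEproof}
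The claim is trivial for $\eta>\eta_0$ if $C\ge1/\eta_0$. Let $\eta\le\eta_0$, and suppose first that $\lambda\le\ln(1/\eta)$. The event $\mathcal E$ in \eqref{eq:main} says that, for every $\bu$, a wrong estimate with TEP $\bu$ has distance above $x_{w(\bu)}$. By Lemma~\ref{le:good}, we may fix a restriction of $\pi$ satisfying (G1) and (G2), and use the coupling above.

Fix $\bu\notin\cU$. By Lemma~\ref{le:coset}, there are $O(2^\ell(p_\bu+\omega))$ words with head $\bu_\cI+\te_\cI$ and $d^\circ(\bc)\le x_{w(\bu)}+\Delta$. By Lemma~\ref{le:piv}, each nonzero one has TEP $\bu$ with probability $O(2^{-\ell})$. In view of \eqref{eq:exc}, the probability that this happens for some $\bu\notin\cU$ is $O(\eta)$. Exclude this event and the event $\tau>3\ell$. Then \eqref{eq:couple} gives
\[
\text{no word of $\cS^+$ survives}\ \Longrightarrow\ \mathcal E\ \Longrightarrow\ \text{no word of $\cS^-$ survives},
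\]
and Lemma~\ref{le:surv} yields \eqref{eq:main}.

If $\lambda>\ln(1/\eta)$, lower all thresholds by a common amount until $\lambda=\ln(1/\eta)$. This can only enlarge $\mathcal E$. By the case just proved, both terms in \eqref{eq:main} are $O(\eta)$ at the original thresholds.
\end{IEEEproof}

\begin{remark}
One may replace $e^{-\lambda}$ by $\prod_\bu(1-p_\bu)$, the probability for independent normal distances. For $\lambda\le\ln(1/\eta)$, the difference is at most $\sum_\bu p_\bu^2=O(\eta)$ by Lemma~\ref{le:spread}. For larger $\lambda$, both quantities are at most $\eta$.
\end{remark}

\begin{remark}
Large minimum distance and large dual distance cannot replace the spectral condition. Let $\cC$ be the direct sum of two copies of an $n^2$-binomial $(n/2,n/4)$ code. Both distances are linear in $n$. Take $a_j=1$ and $\te=\bz$. The MRB is the union of the MRBs of the summands, so Theorem~\ref{th:main} for one summand gives $W_1\le r/4+o_P(n)$. The formula in \eqref{eq:main} for $\cC$ would give $W_1=r/2+o_P(n)$.
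\end{remark}

\section{The Hamming Distance and the Weighted Hamming Distance}\label{sec:dist}

\subsection{Distribution after the $i$-Reprocessing}
We now restore the transmitted codeword and average over the channel. Put
\[
\lambda_i(x)=\sum_{\bu\in\F_2^k,\ w(\bu)\le i}Q\Big(\frac{\mu+a(\bu)-x}{\sigma}\Big),\qquad
\eta_i=\left(\frac{(i\ln n+\ln K)^3\ln^3n}{\nu}\right)^{1/8}.
\]

\begin{theorem}\label{th:mix}
Let $\cC$ be a $K$-regular $(n,k)$ code with $k\ge R_0n$, used on the AWGN channel with any $N_0>0$. For both the Hamming distance and the WHD, all $1\le i\le k$ and all real $x$,
\begin{equation}\label{eq:mix}
\Pr(D_i>x)=\E\Big[\big(1-\mathbf 1\{E_1^k\le i,\ a(\te)\le x\}\big)\,e^{-\lambda_i(x)}\Big]+O(\eta_i).
\end{equation}
The implied constant depends only on $R_0$. For the Hamming distance it is absolute, and \eqref{eq:mix} reads
\[
\Pr\big(D_i^{(\mathrm H)}>x\big)=\big(1-\Pr(E_1^k\le i,\ E_1^n\le x)\big)\exp\Bigg(-\sum_{j=0}^i\binom kjQ\Big(\frac{r+2j-2x}{\sqrt r}\Big)\Bigg)+O(\eta_i).
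\]
\end{theorem}
\begin{IEEEproof}
Take $m=i$ and $\kappa=\kappa_0$ from Lemma~\ref{le:adm}. Then $\eta=\kappa_0^{1/4}\eta_i$ and $\ell$ are deterministic, and we may assume that $\eta\le\eta_0$. Admissibility fails with probability $O(1/\nu)$. When it holds, Lemmas~\ref{le:good} and~\ref{le:piv} give
\[
\{1,\dots,k-\ell\}\subseteq\cB\subseteq\{1,\dots,k+2\ell\}
\]
with probability $1-O(\eta)$. The events $\{w(\te_\cB)\le i\}$ and $\{E_1^k\le i\}$ can then differ only if the $(i+1)$-th error lies in $(k-\ell,k+2\ell]$. By Lemma~\ref{le:pos}, this has probability $O(\ell/\sqrt\nu)=O(\eta)$.

We may therefore replace $w(\te_\cB)$ by $E_1^k$ in \eqref{eq:DW}. The indicator in \eqref{eq:mix} depends only on the sorted reliabilities and errors. Conditioning on them and applying Theorem~\ref{th:main} with all thresholds equal to $x$ gives \eqref{eq:mix}.
\end{IEEEproof}

The main term of \eqref{eq:mix} depends on the code only through $n$ and $k$. At fixed rate and for $K=n^{O(1)}$, the error is $O((i^3\ln^6n/n)^{1/8})$. For the eBCH codes of Proposition~\ref{pr:ex}, we have $\nu=T\log_2n+1$, and the error is $O((i^3\ln^5n/T)^{1/8})$. Since $N_0$ may depend on $n$, the theorem includes the regime in which $\Pr(E_1^k\le i)$ stays away from both $0$ and $1$.

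\subsection{A Stopping Rule and the Limit Distributions}
The receiver knows the function $\lambda_i$, so it can use it to set a stopping threshold.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:mix}, let $0<P_{\mathrm f}\le1/2$, and let $x^*$ solve $\lambda_i(x^*)=-\ln(1-P_{\mathrm f})$. Then $\Pr(W_i\le x^*)=P_{\mathrm f}+O(\eta_i)$, with a constant depending only on $R_0$. Hence the rule that accepts the first estimate of distance at most $x^*$ in an order-$i$ OSD accepts a wrong one with probability at most $P_{\mathrm f}+O(\eta_i)$.
\end{corollary}
\begin{IEEEproof}
The threshold is a function of the sorted reliabilities. Condition on them and on $\te$, and apply Lemma~\ref{le:adm} and Theorem~\ref{th:main}.
\end{IEEEproof}

For the rest of this section, fix $i\ge1$, $N_0>0$ and $R\in(0,1)$. Let $n\to\infty$ along $K$-regular codes with $k=Rn$ and $\ln K\le n^{1/4}$; constants may now depend on $i$, $N_0$ and $R$. For a reliability $A$, define $\alpha$ by $\Pr(A>\alpha)=R$, and put
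\[
g_1=\E[A\mathbf 1\{A\le\alpha\}],\qquad g_2=\E[A^2\mathbf 1\{A\le\alpha\}],\qquad v=\operatorname{Var}(\min(A,\alpha))>0 .
\]
Let $L=\sum_{j\le i}\binom kj$ and $z_n=Q^{-1}(1/L)$.

\begin{corollary}\label{co:limit}
In this regime, the Hamming distance satisfies, for each real $y$,
\begin{equation}\label{eq:gumbel}
\Pr\Big(D_i^{(\mathrm H)}>\frac r2-\frac{\sqrt r}2\Big(z_n-\frac y{z_n}\Big)\Big)\to\exp(-e^y).
\end{equation}
The WHD satisfies, in distribution,
\begin{equation}\label{eq:normal}
\frac{2D_i^{(\mathrm W)}-ng_1}{\sqrt n}+\sqrt{2g_2\,i\ln n}\ \to\ \mathcal N(0,v).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Since $f_A$ is positive and continuous at $\alpha$, both $\tA_k$ and $\tA_{k+1}$ equal $\alpha+O_P(n^{-1/2})$. Each symbol is an error of reliability above $\alpha+1$ with a fixed positive probability, so $\Pr(E_1^k\le i)\to0$. By the proof of Theorem~\ref{th:mix}, $D_i=W_i$ with probability tending to one. At the threshold in \eqref{eq:gumbel}, we have $\lambda_i=LQ(z_n-y/z_n+O(n^{-1/2}))\to e^y$, which proves the first claim.

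For the WHD, write $y^+=\max(y,0)$. Then
\[
2\mu=\sum_{\gamma=1}^n\min(A_\gamma,\alpha)-k\alpha+\sum_{j>k}(\tA_j-\alpha)^++\sum_{j\le k}(\alpha-\tA_j)^+ .
\]
The last two sums have $O_P(\sqrt n)$ nonzero terms, the largest of which is $O_P(n^{-1/2})$. The central limit theorem gives $(2\mu-ng_1)/\sqrt n\to\mathcal N(0,v)$. The same argument for the squares gives $2\sigma=\sqrt{ng_2}+O_P(1)$.

Moreover, $L=\Theta(n^i)$ and $a(\bu)\le i\tA_1=O_P(\sqrt{\ln n})$. At $x=\mu-\sigma(\sqrt{2i\ln n}+y)$, the quantity $\lambda_i(x)$ therefore tends in probability to $0$ for $y>0$ and to $\infty$ for $y<0$. Lemma~\ref{le:adm} and Theorem~\ref{th:main} give
\begin{equation}\label{eq:loc}
D_i^{(\mathrm W)}=\mu-\sqrt{ng_2/4}\,\sqrt{2i\ln n}+o_P(\sqrt n),
\end{equation}
and \eqref{eq:normal} follows.
\end{IEEEproof}

\subsection{Comparison with the Exchangeable Normal Model}
In the same regime, the weight of the first component in \cite[Theorem~4]{YSVL} tends to zero. The second component is the minimum of $L$ exchangeable normal variables. We evaluate it with the binomial parity distribution adopted in \cite[Section~VIII-A]{YSVL}. A difference pattern $\mathbf d$ then consists of a uniform TEP of weight at most $i$ and $r$ fair independent bits, all independent of the reliabilities. The common mean and variance are those of $\sum_jd_j\tA_j$. The common covariance is obtained in \cite[Section~V-B]{YSVL} from two independent patterns, after deleting the positions where both are one. It equals
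\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{j\ne j'}\Pr(d_j=1,d_{j'}=0)\Pr(d_j=0,d_{j'}=1)\operatorname{cov}(\tA_j,\tA_{j'}).
\end{equation}

\begin{proposition}\label{pr:cmp}
In the regime of Corollary~\ref{co:limit}, the Kolmogorov distance between the law of this minimum and the law of $D_i^{(\mathrm W)}$ tends to one.
\end{proposition}
\begin{IEEEproof}
The covariances of the ordered reliabilities are nonnegative \cite[Lemma~2]{YSVL}, and their sum over all $j,j'$ is $n\operatorname{Var}(A)$. Thus $V=\operatorname{Var}(2\mu)=O(n)$. The limit law of $2\mu$ and Fatou's lemma, applied to the difference of two independent copies, give $V\ge(v-o(1))n$.

The coefficient in \eqref{eq:Gamma} is $1/16$ if $j,j'>k$, and it is $O(1/n)$ otherwise. Hence $0\le\Gamma\le V/16+O(1)$. The TEP part of $\sum_jd_j\tA_j$ has a bounded second moment. The common mean is therefore $\E\mu+O(1)$, and the common variance is $\Sigma=\E\sigma^2+V/4+O(\sqrt n)=O(n)$. Since $\sigma^2/n\to g_2/4$ in probability,
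\[
\Sigma-\Gamma\ge n\big(g_2/4+3v/16-o(1)\big).
\]
Write each normal variable as a common term of variance $\Gamma$ plus an independent term of variance $\Sigma-\Gamma$. The minimum is then $\E\mu-\sqrt{\Sigma-\Gamma}\sqrt{2i\ln n}+O_P(\sqrt n)$. By \eqref{eq:loc}, the true WHD is $\E\mu-\sqrt{ng_2/4}\sqrt{2i\ln n}+O_P(\sqrt n)$. The two centers differ by $\Theta(\sqrt{n\ln n})$, so at their midpoint one distribution function tends to one and the other to zero.
\end{IEEEproof}

The discrepancy comes from the covariance. All wrong estimates share the fluctuation of $\mu$, which has variance $V/4$, and \eqref{eq:Gamma} retains asymptotically at most a quarter of it. The conditional approximation in \cite[Section~VII-B]{YSVL} does not use this covariance.

\section{Conclusion}\label{sec:con}
We derived the distance distributions of low-order OSD, with error bounds, from upper bounds on the primal and dual weight spectra. The randomness of the sorting is enough to make the smallest distances of a fixed code behave like those of independent estimates. For these codes, the results replace the independence and normality assumptions of \cite{YSVL} by theorems, and they correct the asymptotic location of the WHD. They do not cover orders of size $n^{1/3}$ or larger, and we have not verified the spectral condition for BCH codes of constant rate.

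\appendices
\section{Proof of Proposition~\ref{pr:ex}}\label{app:ex}
For a $K$-binomial code, \eqref{eq:R1} is immediate, and the sum in \eqref{eq:R2} is at most $K2^{-k}2^{k-j}$. A nonzero vector lies in a uniformly random $(n,k)$ code with probability at most $2^{-r}$, and in its dual with probability at most $2^{-k}$. Markov's inequality and a union bound over the weights give the second claim.

For the eBCH code we use three classical facts, valid in the stated range \cite[Chapter~9]{MS}. The redundancy is $r=bT+1$. The minimum distance is at least $2T+2$. By the Carlitz--Uchiyama bound, every dual weight other than $0$ and $n$ is within $(T-1)\sqrt n$ of $n/2$. Put $\epsilon=2T/\sqrt n\le2n^{-1/4}$, and let $n$ be large.

Let $2T+2\le w<r$, and sum $w$ independent uniform unit vectors. They are distinct with probability at least $1/2$, because $r\le\sqrt n$. Orthogonality of characters gives
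\[
\frac{M_w}{2\binom nw}\le2^{-r}\sum_{\bv\in\cC^\perp}\Big(1-\frac{2w(\bv)}n\Big)^w\le2\cdot2^{-r}+\epsilon^w .
\]
Here $\epsilon^w\le16^{-w}(32n^{-1/4})^{2T}\le2^{-4w-r/5}$.

Let $r\le w\le n-k/8$, so that $w'=\min(w,n-w)\ge r$. A vector of independent Bernoulli$(w/n)$ bits has weight $w$ with probability at least $1/(n+1)$. Hence
\[
\frac{M_w}{(n+1)\binom nw}\le2^{-r}\sum_{\bv\in\cC^\perp}\Big(1-\frac{2w}n\Big)^{w(\bv)}\le2^{-r}+e^{-w'(1-\epsilon)}\le2\cdot2^{-r}.
\]
Since $M_w=0$ for $1\le w<2T+2$, this proves \eqref{eq:R1} with $K=n^3$.

Finally, a nonzero dual word vanishes on a random set of $r+j$ coordinates with probability at most $((1+\epsilon)/2)^{r+j}$. The sum in \eqref{eq:R2} is thus at most $e^{\epsilon r}(2/3)^j$, and $e^{\epsilon r}\le e^{2b+2}\le n^3$.

\section{Proof of Lemma~\ref{le:tail}}\label{app:tail}
Let $X=\sum_jb_j\xi_j$, and let $X^*$ be the same sum with fully independent signs. Their first $t$ moments agree, and $\E X^t\le t^{t/2}$. Put $M=e\sqrt t$. Then $\E(X/M)^t\le e^{-t}$, so each of $|X|$ and $|X^*|$ exceeds $M$ with probability at most $e^{-t}$. For complex $\zeta$ and real $x$,
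\begin{equation}\label{eq:taylor}
\Big|e^{\zeta x}\mathbf 1\{|x|\le M\}-\sum_{j<t}\frac{(\zeta x)^j}{j!}\Big|\le e^{|\zeta|M}(x/M)^t .
\end{equation}
To see this, use $|x|^j\le M^j(x/M)^t$, for $j\ge t$ if $|x|\le M$ and for $j<t$ otherwise.

Take $\zeta=z+\mathrm iy$ with $|y|\le Y\triangleq\sqrt t/12$, so that $|\zeta|M\le t/2$. By \eqref{eq:taylor}, the truncated exponential moments of $X$ and $X^*$ differ by at most $2e^{-t/2}$. By the Cauchy--Schwarz inequality and $\E e^{2zX^*}\le e^{2z^2}$, removing the truncation for $X^*$ costs at most $e^{z^2-t/2}\le e^{-t/3}$. Also,
\[
\E e^{\zeta X^*}=\prod_j\cosh(\zeta b_j)=\exp\big(\zeta^2/2+O(|\zeta|^4t^{-3})\big)=e^{\zeta^2/2}(1+O(1/t)).
\]
It follows that
\[
g(y)\triangleq\E\big[e^{(z+\mathrm iy)X}\mathbf 1\{|X|\le M\}\big]=e^{z^2/2}\big(e^{\mathrm izy-y^2/2}+O(1/t)\big).
\]

Let $F$ be the distribution with density $e^{zx}\mathbf 1\{|x|\le M\}/g(0)$ relative to the law of $X$, and let $G$ be the distribution $\mathcal N(z,1)$. Their characteristic functions $\widehat F$ and $\widehat G$ differ by $O(1/t)$ on $[-Y,Y]$. They also differ by $O(\sqrt t\,|y|)$, since both first absolute moments are $O(\sqrt t)$. As the density of $G$ is at most one, Esseen's smoothing inequality \cite[Section~XVI.3]{Feller} gives
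\[
\sup_x|F(x)-G(x)|=O\left(\int_{-Y}^{Y}\frac{|\widehat F(y)-\widehat G(y)|}{|y|}\,dy+\frac1Y\right)=O(t^{-1/2}).
\]
The function $e^{-zx}\mathbf 1\{x\ge z\}$ has total variation at most $2e^{-z^2}$, and its integral against $G$ is $e^{-z^2/2}Q(z)$. Integration by parts now yields
\[
\Pr(z\le X\le M)=g(0)\int_{[z,\infty)}e^{-zx}\,dF(x)=Q(z)+O\big(e^{-z^2/2}/\sqrt t\big).
\]
The term $\Pr(X>M)\le e^{-t}$ is absorbed in the error. By \eqref{eq:haz}, $e^{-z^2/2}=O((1+z)Q(z))$, which proves the lemma.

\begin{thebibliography}{99}
\bibitem{FL} M.~P.~C. Fossorier and S.~Lin, ``Soft-decision decoding of linear block codes based on ordered statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~5, pp.~1379--1396, 1995.
\bibitem{YSVL} C.~Yue, M.~Shirvanimoghaddam, B.~Vucetic, and Y.~Li, ``A revisit to ordered statistics decoding: Distance distribution and decoding rules,'' \emph{IEEE Trans. Inf. Theory}, 2021, doi:10.1109/TIT.2021.3078575; arXiv:2004.04913.
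\bibitem{guess} C.~Yue, C.~She, B.~Vucetic, and Y.~Li, ``The guesswork of ordered statistics decoding: Guesswork complexity and decoder design,'' arXiv:2403.18488.
\bibitem{SOGCD} K.~R. Duffy, P.~Yuan, J.~Griffin, and M.~M\'edard, ``Soft-output guessing codeword decoding,'' arXiv:2406.11782.
\bibitem{FDM} J.~Feng, K.~R. Duffy, and M.~M\'edard, ``Leveraging code structure to improve soft output for GRAND, GCD, OSD, and SCL,'' arXiv:2503.16677.
\bibitem{HHLT} J.~Hao, H.~Huang, G.~Livshyts, and K.~Tikhomirov, ``Distribution of the minimal distance of random linear codes,'' arXiv:1912.12833.
\bibitem{WZ} L.~Wan and W.~Zhang, ``Performance analysis and optimal design of ORB-type GRAND algorithms,'' arXiv:2606.28030.
\bibitem{SF} N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp.~2101--2104, 1999.
\bibitem{Sid} V.~M. Sidel'nikov, ``Weight spectrum of binary Bose--Chaudhuri--Hocquenghem codes,'' \emph{Probl. Inf. Transm.}, vol.~7, no.~1, 1971.
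\bibitem{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola, ``Bounded independence fools halfspaces,'' \emph{SIAM J. Comput.}, vol.~39, no.~8, pp.~3441--3462, 2010.
\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. New York: Wiley, 1971.
\end{thebibliography}
\end{document}
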